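\documentclass[11pt]{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\curv}{\mathrm{curv}}
\newcommand{\ang}{\sphericalangle^{\kappa}}
\newcommand{\V}{\mathcal V_{\mu}}
\newcommand{\dmu}{\,\mathrm d\mu}

\title{\Large\bf A direct proof of Jensen's inequality in geodesic spaces\\ with lower bounded curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $x^*$ be a barycenter of a probability measure $\mu$ with finite second moment on a geodesic space whose curvature is bounded below in the sense of Alexandrov. Let $f$ be a real valued, geodesically $\alpha$-convex function which is locally Lipschitz at $x^*$, and is either $\mu$-integrable or measurable and non-negative. We give a short proof of the inequality
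\[f(x^*)\le\int\Big(f-\frac{\alpha}{2}d^2(x^*,\cdot)\Big)\dmu,\]
established by Paris for complete separable spaces. The proof starts from the four-point definition of the curvature bound and uses only the law of cosines and Fatou's lemma. It involves no tangent cones, gradients, gradient flows or measurable selections, and needs neither completeness nor separability.
\end{abstract}

\section{Introduction}

The inequality of \citet{Jensen} bounds the value of a convex function at the mean of a probability measure by the integral of the function. Both the mean and convexity have counterparts in a geodesic space $(M,d)$, so one can ask whether the inequality holds there.

Write $\mathcal P_2(M)$ for the set of Borel probability measures $\mu$ on $M$ whose variance functional
\[\V(p):=\int_M d^2(p,x)\dmu(x)\]
is finite everywhere. The role of the mean is played by a \emph{barycenter}, that is, a point at which $\V$ attains its infimum $\V^*$. For $\alpha\in\R$, we say that $f:M\to\R$ is \emph{geodesically $\alpha$-convex} when
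\begin{equation}
\label{eq:convex}
t\mapsto f(\gamma(t))-\frac{\alpha}{2}d^2(\gamma(0),\gamma(t))
\end{equation}
is convex for each geodesic $\gamma:[0,1]\to M$.

Versions of Jensen's inequality are known on manifolds \citep{EM}, under upper curvature bounds \citep{Sturm,Yokota}, in convex metric spaces \citep{Kuwae} and in Wasserstein spaces \citep{AC,KP}. The case of a lower curvature bound is due to \citet[Theorem 1.1]{Paris}, who proved the following for complete and separable $M$.

\begin{thm}
\label{thm:main}
Let $\kappa,\alpha\in\R$, let $(M,d)$ be a geodesic space with $\curv(M)\ge\kappa$ (Definition \ref{def:curv}), and let $x^*$ be a barycenter of $\mu\in\mathcal P_2(M)$. Assume that $f:M\to\R$ is geodesically $\alpha$-convex and Lipschitz on some neighborhood of $x^*$. Assume also that $f$ is measurable and non-negative, or that $f\in L^1(\mu)$. Then
\[f(x^*)\le\int_M f\dmu-\frac{\alpha}{2}\V^*.\]
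\end{thm}

We know of two earlier routes to this inequality. Paris works in the tangent cone at $x^*$. His proof needs a measurable choice of logarithmic map, the differential of $-f$ on the cone, the existence of the gradient of $-f$, and the identity $\int\langle\log_{x^*}(x),u\rangle\dmu(x)=0$, which comes from \citet{LPRS} and \citet{LeGouic}. The second route is that of \citet{HLZ1}; see also \citet[Theorem 3.1]{HLZ2}. They deduce Jensen's inequality for a lower semicontinuous function from the existence of a gradient flow that starts at $x^*$ and satisfies an evolution variational inequality. Their deduction is short and applies to functions that are not covered here. However, it takes the flow as an input, and in Alexandrov spaces the existence of this flow is a substantial theorem; see \citet[Theorem 3.15]{MS} and \citet{Laschos}.

The purpose of this paper is to prove Theorem \ref{thm:main} from the definitions. We choose points $y_n\to x^*$ towards which $f$ decreases at nearly the maximal rate. A short step towards $y_n$, followed by a shorter step towards an arbitrary point $x$, cannot beat the maximal rate. By the four-point condition, this bounds $f(x^*)-f(x)$ in terms of $d^2(x^*,x)-d^2(y_n,x)$. The theorem follows on integrating in $x$, because $\V(x^*)\le\V(y_n)$.

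Several ideas are borrowed. Perturbing a steepest direction is the classical way to construct gradients in Alexandrov spaces \citep[see][]{Petrunin,AKP}. In particular, our inequality \eqref{eq:key} is a version, with comparison angles, of an inequality on the tangent cone from \citet{AKP}. That inequality is reproduced in \citet[Lemma A.2]{Paris}, where it is derived from a midpoint lemma of \citet{LS}. The bound on adjacent angles that we use in place of the midpoint lemma also underlies the approach of \citet{Savare} to gradient flows. Finally, integrating an inequality between squared distances against $\mu$ is the concluding step of \citet{HLZ1}.

The simplification comes from working with distances in $M$ throughout. Inequality \eqref{eq:key} can then be read off the four-point condition, and the directions from $x^*$ to $y_n$ never have to be shown to converge. Moreover, the quantities to be integrated are built from distance functions, so no measurable selection is needed.

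Section \ref{sec:prelim} contains the definitions and two textbook facts about comparison angles, and Section \ref{sec:proof} contains the proof. For completeness, the two facts are checked from the law of cosines in Appendix \ref{sec:appendix}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Geodesic spaces with lower bounded curvature}

A \emph{geodesic} is a map $\gamma:[0,1]\to M$ with $d(\gamma(s),\gamma(t))=|s-t|\,d(\gamma(0),\gamma(1))$ for all $s,t$. The space is \emph{geodesic} if any two points are the endpoints of such a map. We say that $z$ lies \emph{between} $p$ and $x$ if it lies on a geodesic from $p$ to $x$ and $z\notin\{p,x\}$.

Fix $\kappa\in\R$. Set $D_\kappa:=\pi/\sqrt\kappa$ if $\kappa>0$, and $D_\kappa:=+\infty$ otherwise. Let $S(r)$ be $\sin(r\sqrt\kappa)/\sqrt\kappa$, $r$ or $\sinh(r\sqrt{-\kappa})/\sqrt{-\kappa}$ according as $\kappa$ is positive, zero or negative, and let $C:=S'$. Consider points $p\notin\{x,y\}$ whose distances
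\[a=d(p,x),\qquad b=d(p,y),\qquad c=d(x,y)\]
satisfy $a+b+c<2D_\kappa$. Their \emph{comparison angle} $\varphi=\ang_p(x,y)\in[0,\pi]$ is given by the law of cosines in curvature $\kappa$:
\begin{equation}
\label{eq:cos}
\cos\varphi=\frac{a^2+b^2-c^2}{2ab}\quad(\kappa=0),\qquad
\cos\varphi=\frac{C(c)-C(a)C(b)}{\kappa\,S(a)S(b)}\quad(\kappa\ne0).
\end{equation}
It depends continuously on $(a,b,c)$, and equals $\pi$ when $p$ lies between $x$ and $y$. The condition $a+b+c<2D_\kappa$ holds for any three points of an open ball of radius $D_\kappa/3$.

\begin{defi}
\label{def:curv}
We write $\curv(M)\ge\kappa$ if
\begin{equation}
\label{eq:four}
\ang_p(x,y)+\ang_p(y,z)+\ang_p(z,x)\le2\pi
\end{equation}
whenever $p\notin\{x,y,z\}$ and the three angles are defined.
\end{defi}

The next two lemmas are standard \citep[see, e.g.,][]{BGP,BBI}. The first is the monotonicity of comparison angles, which is often taken as the definition of the curvature bound. The second records two Taylor expansions of \eqref{eq:cos}.

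\begin{lem}
\label{lem:mono}
Suppose that $\curv(M)\ge\kappa$ and that $\ang_q(x,y)$ is defined. If $z\ne y$ lies between $q$ and $x$, then $\ang_q(z,y)\ge\ang_q(x,y)$.
\end{lem}

\begin{lem}
\label{lem:taylor}
With $a,b,c,\varphi$ as in \eqref{eq:cos},
\begin{align}
c^2&=a^2+b^2-2ab\cos\varphi+O\big((a+b)^4\big)&&\text{as }a,b\to0,\label{eq:small}\\
\cos\varphi&=\frac{a-c}{b}+O(b)&&\text{as }b\to0\text{ with }a\text{ fixed}.\label{eq:thin}
\end{align}
\end{lem}

\subsection{Descent rates of convex functions}

Let $f:M\to\R$ be geodesically $\alpha$-convex. For $x\ne p$, define the \emph{descent rate} of $f$ from $p$ to $x$ by
\[h_p(x):=\frac{f(p)-f(x)}{d(p,x)}+\frac{\alpha}{2}d(p,x).\]
If $\gamma$ is a geodesic from $p$ to $x$ and $g$ is the convex function \eqref{eq:convex}, then $h_p(\gamma(t))=(g(0)-g(t))/(t\,d(p,x))$, which is non-increasing in $t\in(0,1]$. Therefore
\begin{equation}
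\label{eq:rate}
h_p(z)\ge h_p(x)\quad\text{whenever $z$ lies between $p$ and $x$}.
\end{equation}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

We may assume that $f\in L^1(\mu)$, since otherwise $\int f\dmu=+\infty$. Write $p:=x^*$. If $h_p(x)\le0$ for all $x\ne p$, then $f(p)\le f-\frac\alpha2d^2(p,\cdot)$ on $M$, and it suffices to integrate. So suppose that
\[\sigma:=\sup_{x\ne p}h_p(x)>0.\]
Let $B$ be the open ball of center $p$ and radius $D_\kappa/3$, so that $B=M$ if $\kappa\le0$. By \eqref{eq:rate}, the supremum does not change when $x$ is restricted to any neighborhood of $p$. Hence $\sigma$ is finite, because $f$ is Lipschitz near $p$, and there are points $y_n\in B$, $n\ge1$, with
\begin{equation}
\label{eq:yn}
0<d(p,y_n)\le\frac1n\qquad\text{and}\qquad h_p(y_n)\ge\Big(1-\frac1{2n^2}\Big)\sigma.
\end{equation}

\medskip\noindent\textbf{Step 1: a path with two legs.}
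Let $x,y\in B\setminus\{p\}$, let $\theta:=\ang_p(x,y)$ and let $\e>0$. We claim that
\begin{equation}
\label{eq:key}
h_p(y)+\e h_p(x)\le\sigma\sqrt{1+2\e\cos\theta+\e^2}.
\end{equation}
For small $t>0$, choose $q$ between $p$ and $y$ with $d(p,q)=t$, and then $z$ between $q$ and $x$ with $d(q,z)=\e t$. Both points tend to $p$ as $t\to0$, so we may assume that they lie in $B\setminus\{x,y\}$. Since $\ang_q(p,y)=\pi$, condition \eqref{eq:four} at $q$ and Lemma \ref{lem:mono} give
\[\ang_q(p,z)\le\pi-\ang_q(z,y)\le\pi-\ang_q(x,y)=\pi-\theta+o(1).\]
By \eqref{eq:small}, it follows that $d^2(p,z)\le t^2(1+2\e\cos\theta+\e^2)+o(t^2)$. The definition of $\sigma$ then yields
\[f(p)-f(z)\le\sigma\,d(p,z)-\frac\alpha2d^2(p,z)\le t\,\sigma\sqrt{1+2\e\cos\theta+\e^2}+o(t).\]
On the other hand, applying \eqref{eq:rate} to each leg,
\begin{align*}
f(p)-f(z)&=t\,h_p(q)+\e t\,h_q(z)-\frac\alpha2(1+\e^2)t^2\\
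&\ge t\,h_p(y)+\e t\,h_q(x)-\frac\alpha2(1+\e^2)t^2.
\end{align*}
As $f$ is continuous at $p$, we have $h_q(x)\to h_p(x)$. Comparing the two bounds, dividing by $t$ and letting $t\to0$ proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 2: a pointwise inequality.}
Apply \eqref{eq:key} with $y=y_n$ and $\e=1/n$. Using $\sqrt{1+r}\le1+r/2$ and \eqref{eq:yn}, we obtain
\[h_p(x)\le\sigma\Big(\cos\ang_p(x,y_n)+\frac1n\Big)\]
for all $x\in B\setminus\{p\}$. By \eqref{eq:thin}, this gives
\begin{equation}
\label{eq:pointwise}
h_p(x)\le\sigma\liminf_{n\to\infty}\frac{d(p,x)-d(y_n,x)}{d(p,y_n)}.
\end{equation}
The same inequality holds for $x\notin B$. Indeed, apply it to a point $x'\in B$ between $p$ and $x$, and note that $h_p(x)\le h_p(x')$ by \eqref{eq:rate}, while $d(p,x')-d(y_n,x')\le d(p,x)-d(y_n,x)$ by the triangle inequality.

\medskip\noindent\textbf{Step 3: integration.}
Consider the continuous functions
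\[u_n(x):=\frac{d^2(p,x)-d^2(y_n,x)}{2\,d(p,y_n)}=\frac{d(p,x)-d(y_n,x)}{d(p,y_n)}\cdot\frac{d(p,x)+d(y_n,x)}{2}.\]
The first factor lies in $[-1,1]$ and the second tends to $d(p,x)$. Multiplying \eqref{eq:pointwise} by $d(p,x)$ therefore gives
\[f(p)-f(x)+\frac\alpha2d^2(p,x)\le\sigma\liminf_{n\to\infty}u_n(x).\]
This also holds at $x=p$, where both sides vanish. Since $|u_n|\le d(p,\cdot)+1\in L^1(\mu)$, Fatou's lemma applies, and
\begin{equation}
\label{eq:final}
f(p)-\int_Mf\dmu+\frac\alpha2\V(p)\le\sigma\liminf_{n\to\infty}\frac{\V(p)-\V(y_n)}{2\,d(p,y_n)}.
\end{equation}
The right-hand side is non-positive because $\V(p)=\V^*\le\V(y_n)$. This proves the theorem.\qed

\begin{rem}
The minimality of $p$ was used only after \eqref{eq:final}, and only against points tending to $p$. The theorem therefore remains true when $x^*$ is a local minimizer of $\V$, with $\V(x^*)$ in place of $\V^*$ and the other assumptions unchanged.
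\end{rem}

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection*{Proof of Lemma \ref{lem:mono}}

This is Alexandrov's lemma, written in formulas. No triple among $q,z,x,y$ has a larger perimeter than $\{q,x,y\}$, so all angles below are defined. Put $u=d(q,z)$ and $v=d(z,x)$, and let $a,b,c$ be the distances from $y$ to $q,z,x$ respectively. Set
\[E:=\begin{cases}
\big((u+v)(b^2+uv)-va^2-uc^2\big)/2&\text{if }\kappa=0,\\[2pt]
\big(S(v)C(a)+S(u)C(c)-S(u+v)C(b)\big)/\kappa&\text{if }\kappa\ne0.
\end{cases}\]
From \eqref{eq:cos} and the addition formulas $S(r\pm s)=S(r)C(s)\pm C(r)S(s)$, we get
\begin{align*}
\cos\ang_z(q,y)+\cos\ang_z(x,y)&=\frac{E}{S(u)S(v)S(b)},\\
\cos\ang_q(x,y)-\cos\ang_q(z,y)&=\frac{E}{S(u)S(u+v)S(a)}.
\end{align*}
Both denominators are positive. Since $\ang_z(q,x)=\pi$, condition \eqref{eq:four} at $z$ gives $\ang_z(q,y)+\ang_z(x,y)\le\pi$. The first identity then shows that $E\ge0$, and the second gives the claim.\qed

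\subsection*{Proof of Lemma \ref{lem:taylor}}

The triangle inequality gives $|a-c|\le b$. If $\kappa=0$, then \eqref{eq:small} holds with no error term, and the error in \eqref{eq:thin} is $(b^2-(a-c)^2)/(2ab)=O(b)$.

Let $\kappa\ne0$. To obtain \eqref{eq:small}, insert $C(r)=1-\kappa r^2/2+O(r^4)$ and $S(r)=r+O(r^3)$ into
\[C(c)=C(a)C(b)+\kappa\,S(a)S(b)\cos\varphi.\]
For \eqref{eq:thin}, fix $a\in(0,D_\kappa)$. Since $C'=-\kappa S$, the numerator in \eqref{eq:cos} is $\kappa S(a)(a-c)+O(b^2)$, while the denominator is $\kappa S(a)\,b\,(1+O(b^2))$. Their quotient is $(a-c)/b+O(b)$.\qed

\end{document}
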